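\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}

\title{Exact modulus of continuity and regularization error in rough Bessel model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the Bessel process driven by fractional Brownian motion with $H<1/2$ on the event, of positive probability, that it reaches zero before a fixed time. Almost surely on this event, we find the exact modulus of continuity of its drift term and the exact uniform error of the regularized equations that define the process. The error is of order $\varepsilon^{H/(1-H)}(\log(1/\varepsilon))^{1/(2-2H)}$, and both constants are explicit. No approximation from below with the same bound on the drift is asymptotically better. We also obtain the exact modulus of continuity of the running maximum of fractional Brownian motion with $H<1/2$.
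\end{abstract}

\section{Introduction}

A classical Bessel process is a Brownian motion with a drift inversely proportional to its position. Suppose that the noise is replaced by a fractional Brownian motion $B^H$ with $H<1/2$. The singular equation is then interpreted through the regularization
\begin{equation}\label{eq: pre-limit}
X^H_\varepsilon(t)=x_0+\int_0^t\frac{a}{(X^H_\varepsilon(s))^++\varepsilon}\,ds+\sigma B^H(t),\qquad x_0,a,\sigma>0.
\end{equation}
As $\varepsilon\downarrow0$, these processes increase to a nonnegative limit $X^H$, the \emph{rough Bessel process} \cite{MR,MYT19}. It satisfies
\begin{equation}\label{eq: limit}
X^H(t)=x_0+aL^H(t)+\sigma B^H(t),\qquad L^H(t)=\int_0^t\frac{ds}{X^H(s)}+R^H(t),
\end{equation}
where $R^H$ is non-decreasing and can grow only at zeros of $X^H$.

Mishura and Yurchenko-Tytarenko \cite{MYT23} constructed consistent estimators of $H$, $\sigma$ and $a$ in this model. Their treatment of $H$ and $\sigma$ rests on the theorem that $L^H$ is continuous. From it they also deduce, by Dini's theorem, that $X^H_\varepsilon\to X^H$ uniformly on compacts, and their simulations use $X^H_\varepsilon$ in place of $X^H$. Neither statement comes with a rate, and they leave open whether $R^H$ vanishes identically.

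Some upper bounds are available. The H\"older continuity of the noise bounds the negative part of the pre-limit process by $O(\varepsilon^{\lambda/(1-\lambda)})$ for each $\lambda<H$; see the proof of \cite[Corollary 3.2]{ST}, which adapts \cite{MYT19} to a related equation. For reflected equations with a linear penalty of strength $n$, Richard, Tanr\'e and Torres \cite{RTT} obtained the error bound $O(n^{-\lambda})$ for $\lambda$-H\"older drivers with $\lambda>1/3$, after the work of S{\l}omi\'nski \cite{Slo} on diffusions. We know of no earlier lower bound for \eqref{eq: pre-limit}. As for moduli of continuity, Hawkes \cite{Hawkes} found the exact one for Brownian local time, or equivalently for the Brownian running maximum. His proof uses the inverse subordinator, which is not available when $H\ne1/2$.

This paper determines how far the two statements from \cite{MYT23} can be sharpened. Let $\tau$ be the first zero of $X^H$, fix $T>0$ and let
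\begin{equation}\label{eq: cH}
c_H:=\frac{\sqrt{\Gamma(2H+1)\sin(\pi H)}}{\Gamma(H+1/2)}
\end{equation}
be the normalizing constant of the Mandelbrot--Van Ness representation. On $\{\tau>T\}$, the process $L^H$ is continuously differentiable on $[0,T]$ and the error is of order $\varepsilon$. The event $\{\tau<T\}$ has positive probability, and almost surely on it the following holds.
\begin{itemize}
\item The drift term has the exact modulus of continuity (Theorem \ref{th: modulus})
\[
\max_{0\le t\le T-h}a\big(L^H(t+h)-L^H(t)\big)\sim\sigma c_H\,h^H\sqrt{\log(1/h)},\qquad h\downarrow0.
\]
The same proof gives the modulus of the running maximum of $B^H$, which extends Hawkes' theorem to $H<1/2$. The constant reflects the memory of the noise. The best prediction of $B^H$ is an average of its past values, so the past of a nonnegative process cannot help it to cross zero, and only the innovation contributes.

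\item The regularization has the exact error (Theorem \ref{th: rate})
\[
\max_{t\le T}|X^H(t)-X^H_\varepsilon(t)|\sim(1-H)\left(\frac{H\varepsilon}{a}\right)^{\frac H{1-H}}\left(\frac{\sigma^2c_H^2\log(1/\varepsilon)}{1-H}\right)^{\frac1{2-2H}}.
\]
The right-hand side is an asymptotic lower bound for every approximation from below whose drift is bounded by $a/\varepsilon$, even an anticipating one. Without the one-sided restriction, the best possible error is half as large. The matching upper bound is the harder part: $X^H_\varepsilon$ does take negative values, so its earlier excursions below zero make a later one more likely. We show that they do not change the constant by averaging the past against a hitting distribution of a stable subordinator.
\end{itemize}
Along the way we show that $R^H$ becomes positive immediately after $\tau$. That $R^H$ is nontrivial had been suggested by the simulations in \cite{MR}.

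Section \ref{sec: zero} describes the process near zero. The modulus of continuity is found in Section \ref{sec: modulus} and the rate of convergence in Section \ref{sec: rate}. Appendix \ref{app} contains the proof that $R^H$ is nontrivial.

\section{Rough Bessel processes near zero}\label{sec: zero}

Throughout the paper, $H\in(0,1/2)$ and $T>0$ are fixed, and $C$ denotes a constant that may change from line to line.

\begin{notation}
We write $B$, $X$, $X_\varepsilon$ for $B^H$, $X^H$, $X^H_\varepsilon$ and put $A:=aL^H$, $K:=aR^H$. Further,
\[
\beta:=H+\tfrac12,\qquad k(u):=u^{\beta-1}\mathbf 1_{\{u>0\}},\qquad\psi(h):=h^H\sqrt{\log(1/h)},
\]
\[
(k*w)(u):=\int_0^uk(u-v)w(v)\,dv,\qquad \omega_T(f,h):=\sup_{\substack{s,t\in[0,T]\\|t-s|\le h}}|f(t)-f(s)|.
\]
\end{notation}

By \cite[Proposition 2.3 and Theorem 3.1]{MR} and \cite[Theorem 2.5]{MYT23}, the following properties hold with probability 1:
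\begin{itemize}
\item[(P1)] $X$ and $K$ are continuous and adapted, and $X\ge0$;
\item[(P2)] $X=x_0+A+\sigma B$, where $A(t)=a\int_0^tX(s)^{-1}ds+K(t)$;
\item[(P3)] $K(0)=0$, and $K$ is non-decreasing and constant on each interval where $X>0$.
\end{itemize}
In particular,
\begin{equation}\label{eq: increments}
X(t)-X(s)\ge\sigma(B(t)-B(s)),\qquad0\le s\le t.
\end{equation}

\begin{remark}\label{rem: max}
Properties (P1)--(P3) also hold for reflected fractional Brownian motion, with $x_0=a=0$, $\sigma=1$ and $A(t)=K(t)=\max_{s\le t}(-B(s))$. The lemmas of Sections \ref{sec: zero} and \ref{sec: modulus} use nothing else about $X$, so they cover this case too.
\end{remark}

The next result is proved in Appendix \ref{app}.

\begin{theorem}\label{th: reflection}
Let $\tau:=\inf\{t\ge0:X^H(t)=0\}$.
\begin{itemize}
\item[1)] We have $0<\mathbb P(\tau<T)<1$ and $\mathbb P(\tau=T)=0$.
\item[2)] With probability 1, $R^H(t)>0$ for all $t>\tau$.
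\end{itemize}
\end{theorem}

\subsection{Prediction and innovation}

We realize $B$ on the whole line as in \cite{MVN},
\[
B(t)=c_H\int_{\mathbb R}\big(k(t-v)-k(-v)\big)\,dW(v),
\]
and let $(\mathcal F_t)$ be the augmented filtration of the increments of the two-sided Brownian motion $W$. We use three known facts. The first two are the modulus of continuity \cite[Chapter 7]{MarcusRosen} and a consequence of the laws of the iterated logarithm at zero and infinity: with probability 1,
\begin{equation}\label{eq: Levy}
\omega_T(B,h)\sim\sqrt2\,\psi(h),\qquad h\downarrow0,
\end{equation}
and, for a finite random variable $\xi$,
\begin{equation}\label{eq: LIL}
|B(-v)|\le\xi v^H(1+|\log v|)^{1/4},\qquad v>0.
\end{equation}
The third is Molchan's theorem \cite{Molchan} that $\mathbb P(\max_{[0,1]}B\le x)=x^{(1-H)/H+o(1)}$ as $x\downarrow0$. (See \cite{Monch} for sharper asymptotics, which we do not need.) It gives
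\begin{equation}\label{eq: Molchan}
\mathbb E\Big[\big(\max_{[0,1]}B\big)^{-q}\Big]<\infty,\qquad0<q<\frac{1-H}H.
\end{equation}

For $u>0$, consider the probability measure
\[
\pi_u(dv):=\frac{\sin(\pi\beta)}\pi\,\frac{u^\beta}{v^\beta(u+v)}\,dv,\qquad v>0,
\]
which is the image of $\pi_1$ under $v\mapsto uv$, and let $\pi_0$ be the unit mass at zero. The prediction formula for $H<1/2$ \cite{NP} states that, for $s,u\ge0$,
\begin{equation}\label{eq: prediction}
B(s+u)=P_s(u)+Z_s(u),\qquad P_s(u):=\int B(s-v)\,\pi_u(dv),
\end{equation}
where $Z_s(u)=c_H\int_s^{s+u}k(s+u-v)\,dW(v)$. We take the version of $Z_s(u)$ determined by \eqref{eq: prediction}, which is continuous in $(s,u)$. The \emph{innovation} $Z_s$ is independent of $\mathcal F_s$, has the law of $Z_0$ and is $H$-self-similar, with
\begin{equation}\label{eq: variance}
\operatorname{Var}Z_s(u)=\frac{c_H^2}{2H}\,u^{2H}.
\end{equation}

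Negative times contribute little to the prediction. Indeed, the density of $\pi_u$ is decreasing, so $\int_s^\infty|B(s-v)|\,\pi_u(dv)\le\int|B(-uv)|\,\pi_1(dv)$. Hence, by \eqref{eq: LIL},
\begin{equation}\label{eq: gamma}
\gamma(h):=\sup_{s\ge0,\ 0<u\le h}\int_s^\infty|B(s-v)|\,\pi_u(dv)=o(\psi(h))\quad\text{a.s.},\qquad h\downarrow0.
\end{equation}

Define the $\mathcal F_s$-measurable function $\Phi_s(u):=x_0+A(s)+\sigma P_s(u)$, so that
\begin{equation}\label{eq: decomposition}
X(s+u)=\Phi_s(u)+\sigma Z_s(u)+A(s+u)-A(s).
\end{equation}

\begin{lemma}\label{lem: Phi}
With probability 1, for all $s\ge0$ and $h>0$,
\begin{itemize}
\item[1)] $\Phi_s(u)\ge-\sigma\gamma(2h)$ if $0\le u\le2h$;
\item[2)] $\Phi_s(h)\le2\Phi_s(u)+2\sigma\gamma(2h)$ if $h\le u\le2h$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\Phi_s(u)=\int g\,d\pi_u$ with $g(v):=x_0+A(s)+\sigma B(s-v)$. If $v\le s$, then $g(v)\ge X(s-v)\ge0$, and if $v>s$, then $g(v)\ge-\sigma|B(s-v)|$. Thus $\int g^-d\pi_u\le\sigma\gamma(2h)$, which proves 1). For $h\le u\le2h$, the ratio of the densities of $\pi_h$ and $\pi_u$ is $(h/u)^\beta(u+v)/(h+v)\le2$. Therefore $\Phi_s(h)\le2\int g^+d\pi_u$, which proves 2).
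\end{proof}

\subsection{Innovations at small values of the process}

For small $h>0$, put
\[
\mathcal N_h:=\{s\in\{0,h,2h,\dots\}\cap[0,T]:~X(s)\le h^H\log(1/h)\}.
\]
The following count is a counterpart of the fact that the record set of $B$ has dimension $H$ \cite{BCSW}.

\begin{lemma}\label{lem: count}
For each $\delta>0$, we have $\mathbb E[\#\mathcal N_h]\le h^{-H-\delta}$ for all small $h$.
\end{lemma}

\begin{proof}
By \eqref{eq: increments}, $X(s)\ge\sigma\max_{0\le r\le s}(B(s)-B(r))$, and this maximum has the law of $s^H\max_{[0,1]}B$. For $0<q<(1-H)/H$, Markov's inequality and \eqref{eq: Molchan} give
\[
\mathbb E[\#\mathcal N_h]\le1+C\log^q(1/h)\sum_{1\le j\le T/h}j^{-qH}\le C\log^q(1/h)\,h^{qH-1}.
\]
It remains to take $q$ close to $(1-H)/H$.
\end{proof}

Next comes a boundary version of the functional form of L\'evy's modulus of continuity (for Brownian motion, see \cite{Mueller}).

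\begin{lemma}\label{lem: functional}
Let $\eta\in(0,1)$. With probability 1, the following holds for all small $h$. If $t\in[0,T]$ and $X(t)\le3\sigma\psi(h)$, then there exist $s\in[0,t]$ and $w\in L^2[0,2h]$ such that
\[
t-s\le\eta h,\qquad\|w\|_2^2\le2H\log(1/h),\qquad\max_{0\le u\le2h}|Z_s(u)-c_H(k*w)(u)|\le\eta\psi(h).
\]
\end{lemma}

\begin{proof}
By Schilder's theorem for Gaussian measures \cite[Section 3.4]{DS}, as $x\to\infty$ the processes $Z_0/\sqrt x$ satisfy a large deviation principle in $C[0,2]$ with speed $x$. The rate function is good; it equals $\frac12\|w\|_2^2$ at $c_Hk*w$ and is infinite elsewhere. Let
\[
\mathcal K:=\{c_Hk*w:~\|w\|_{L^2[0,2]}^2\le2H\}
\]
be the set where it is at most $H$. On the closed set $\{f:\operatorname{dist}(f,\mathcal K)\ge\eta/2\}$ its infimum is attained, and hence exceeds $H$. Put $h_n:=2^{-n}$. By self-similarity, there is $\delta>0$ such that, for large $n$ and every $s\ge0$, the event
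\[
E_{n,s}:=\Big\{\operatorname{dist}\big(Z_s(h_n\,\cdot)/\psi(h_n),\mathcal K\big)\ge\eta/2\Big\}
\]
has probability at most $h_n^{H+2\delta}$. This event is independent of $\mathcal F_s$. With $\rho_n:=\eta h_{n+1}$, Lemma \ref{lem: count} shows that $E_{n,s}$ occurs for some $s\in\mathcal N_{\rho_n}$ with probability at most $Ch_n^\delta$. By the Borel--Cantelli lemma, this happens for only finitely many $n$.

Now let $h_{n+1}<h\le h_n$, and let $s$ be the largest multiple of $\rho_n$ not exceeding $t$. By \eqref{eq: increments} and \eqref{eq: Levy}, for large $n$,
\[
X(s)\le5\sigma\psi(h)\le\rho_n^H\log(1/\rho_n).
\]
Thus $s\in\mathcal N_{\rho_n}$, and $Z_s(h_n\,\cdot)/\psi(h_n)$ is within $\eta/2$ of some $c_Hk*\widetilde w$ with $\|\widetilde w\|_2^2\le2H$. Since $\psi(h_n)\le2\psi(h)$, the function $w(v):=\sqrt{h_n^{-1}\log(1/h_n)}\,\widetilde w(v/h_n)$ has the required properties.
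\end{proof}

\section{Modulus of continuity of the drift term}\label{sec: modulus}

\subsection{Upper bound}

\begin{lemma}\label{lem: upper}
With probability 1, $\limsup_{h\downarrow0}\omega_T(A,h)/\psi(h)\le\sigma c_H$.
\end{lemma}

\begin{proof}
We first show that, for $0\le s<t'$,
\begin{equation}\label{eq: Skorokhod}
A(t')-A(s)\le2\sqrt{a(t'-s)}+\max_{s\le r\le t'}\big(X(s)+\sigma B(r)-\sigma B(s)\big)^-.
\end{equation}
Let $y>0$. If $X>y$ on $[s,t']$, then $A(t')-A(s)\le a(t'-s)/y$. Otherwise, let $r$ be the last time in $[s,t']$ with $X(r)\le y$. Then $A(t')-A(r)\le a(t'-s)/y$ and
\[
A(r)-A(s)\le y-\big(X(s)+\sigma B(r)-\sigma B(s)\big).
\]
Taking the infimum over $y$ gives \eqref{eq: Skorokhod}.

Fix $\eta\in(0,1)$, and let $0\le t<t'\le T$ with $t'-t\le h$, where $h$ is small. If $X(t)>3\sigma\psi(h)$, we apply \eqref{eq: Skorokhod} with $s=t$. The maximum vanishes by \eqref{eq: Levy}, so $A(t')-A(t)\le2\sqrt{ah}$.

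Otherwise, take $s$ and $w$ from Lemma \ref{lem: functional}. The Cauchy--Schwarz inequality gives $|(k*w)(u)|\le u^H\sqrt{\log(1/h)}$. Hence, by Lemma \ref{lem: Phi}, for $0\le u\le(1+\eta)h$,
\begin{align*}
X(s)+\sigma B(s+u)-\sigma B(s)&=\Phi_s(u)+\sigma Z_s(u)\\
&\ge-\sigma\gamma(2h)-\sigma\big(c_H(1+\eta)^H+\eta\big)\psi(h).
\end{align*}
Since $A(t)\ge A(s)$, inequality \eqref{eq: Skorokhod} yields in both cases
\[
A(t')-A(t)\le2\sqrt{2ah}+\sigma\gamma(2h)+\sigma\big(c_H(1+\eta)^H+\eta\big)\psi(h).
\]
The first two terms are $o(\psi(h))$. We conclude by letting $\eta\downarrow0$ along a sequence.
\end{proof}

\subsection{Lower bound}

By \eqref{eq: decomposition}, a large negative innovation forces $A$ to grow if $\Phi_s$ is small. We therefore need many times $s$ at which $\Phi_s$ is small, and the upper bound supplies them.

\begin{lemma}\label{lem: lower}
Almost surely on $\{K(T)>0\}$, $\liminf_{h\downarrow0}\omega_T(A,h)/\psi(h)\ge\sigma c_H$.
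\end{lemma}

\begin{proof}
Fix $\eta\in(0,1/4)$ and $\theta\in(0,1)$, and let $h$ run through the sequence $\theta^n$. By a grid point we mean a multiple $s$ of $h$ with $0\le s\le T-h$. Call it \emph{good} if $\Phi_s(h)\le3\eta\sigma c_H\psi(h)$. By Fernique's theorem and self-similarity, there is $\delta>0$ such that, for small $h$,
\begin{equation}\label{eq: Fernique}
\mathbb P\Big(\max_{[0,2h]}|Z_s|>\eta c_H\psi(h)\Big)\le h^{4\delta}.
\end{equation}
We may assume that $\delta<H-H(1-\eta)^2$.

\textbf{Step 1: there are many good points.} Let $\mathcal Z_h$ be the set of grid points $s$ such that $X$ has a zero in $[s+h,s+2h]$. By (P2) and (P3),
\[
K(T)\le(1+\#\mathcal Z_h)\,\omega_T(A,h).
\]
So, by Lemma \ref{lem: upper}, almost surely on $\{K(T)>0\}$ we have $\#\mathcal Z_h\ge h^{-H+\delta}$ for small $h$. Moreover, $\mathcal Z_h\subset\mathcal N_h$ for small $h$, by \eqref{eq: increments} and \eqref{eq: Levy} on $[0,T+1]$.

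Call $s\in\mathcal N_h$ \emph{exceptional} if the event in \eqref{eq: Fernique} occurs. By independence and Lemma \ref{lem: count}, the expected number of exceptional points is at most $h^{-H+3\delta}$. By Markov's inequality and the Borel--Cantelli lemma, their number is eventually at most $h^{-H+2\delta}$.

Let $s\in\mathcal Z_h$ be non-exceptional, and choose $u\in[h,2h]$ with $X(s+u)=0$. Then \eqref{eq: decomposition} gives $\Phi_s(u)\le-\sigma Z_s(u)\le\eta\sigma c_H\psi(h)$. By Lemma \ref{lem: Phi} and \eqref{eq: gamma}, the point $s$ is good if $h$ is small. Thus, almost surely on $\{K(T)>0\}$, there are eventually at least $\frac12h^{-H+\delta}$ good points.

\textbf{Step 2: one of them has a large innovation.} Call a good point $s$ a \emph{success} if $Z_s(h)\le-(1-\eta)c_H\psi(h)$. By \eqref{eq: variance}, this inequality has probability $p_h=h^{H(1-\eta)^2+o(1)}$.

Being good is an $\mathcal F_s$-measurable property, whereas $Z_s(h)$ is $\mathcal F_{s+h}$-measurable and independent of $\mathcal F_s$. Hence, if $G_j$ is the number of good points among the first $j$ grid points,
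\[
(1-p_h)^{-G_j}\,\mathbf 1_{\{\text{no success among the first $j$ grid points}\}}
\]
is an $(\mathcal F_{jh})$-martingale with mean 1. The probability of having at least $\frac12h^{-H+\delta}$ good points and no success is therefore at most $\exp(-\frac12p_hh^{-H+\delta})$. By the choice of $\delta$, this is summable over $h=\theta^n$.

Consequently, almost surely on $\{K(T)>0\}$, a success $s$ exists for all large $n$. Since $X(s+h)\ge0$, equation \eqref{eq: decomposition} gives
\[
A(s+h)-A(s)\ge-\sigma Z_s(h)-\Phi_s(h)\ge(1-4\eta)\sigma c_H\psi(h).
\]
As $\omega_T(A,\cdot)$ is monotone, the lower limit over all $h\downarrow0$ is at least $\theta^H(1-4\eta)\sigma c_H$. Let $\eta\downarrow0$ and $\theta\uparrow1$ along sequences.
\end{proof}

Together with Theorem \ref{th: reflection}, the two lemmas prove our first main result.

\begin{theorem}\label{th: modulus}
Let $H<1/2$. Almost surely on $\{\tau<T\}$,
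\[
\lim_{h\downarrow0}\ \max_{0\le t\le T-h}\frac{L^H(t+h)-L^H(t)}{h^H\sqrt{\log(1/h)}}=\frac{\sigma c_H}a.
\]
\end{theorem}

In the setting of Remark \ref{rem: max}, we have $K(T)>0$ almost surely. The same lemmas and the symmetry of $B$ then give the following.

\begin{corollary}\label{cor: max}
Let $H<1/2$ and $M^H(t):=\max_{0\le s\le t}B^H(s)$. With probability 1,
\[
\lim_{h\downarrow0}\ \max_{0\le t\le T-h}\frac{M^H(t+h)-M^H(t)}{h^H\sqrt{\log(1/h)}}=c_H.
\]
\end{corollary}

\begin{remark}
At $H=1/2$, formula \eqref{eq: cH} gives Hawkes' constant 1. For increments of $B$ started from a \emph{deterministic} set of upper Minkowski dimension $H$, the corresponding upper limit is $\sqrt{2H}$ \cite{KS}. By \eqref{eq: variance}, $c_H^2/(2H)$ is the variance of $B(1)$ given the past, so $c_H<\sqrt{2H}$ when $H<1/2$. A dimension count thus predicts the right constant for Brownian motion but not in the rough case.
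\end{remark}

The estimation of $H$ and $\sigma$ in \cite{MYT23} uses the fact that the quadratic variation of $L^H$ tends to zero. On $\{\tau>T\}$ it is of order $n^{-1}$. After a visit to zero it decays more slowly.

\begin{corollary}
Let $t_j:=jT/n$. Almost surely on $\{\tau<T\}$,
\[
\sum_{j=0}^{n-1}\big(L^H(t_{j+1})-L^H(t_j)\big)^2=n^{-H+o(1)},\qquad n\to\infty.
\]
\end{corollary}

\begin{proof}
The sum is at most $L^H(T)\,\omega_T(L^H,T/n)$, which gives the upper bound. For the lower bound, fix $\delta>0$ and let $h$ be the integer power of 2 in $(T/(2n),T/n]$. By Lemma \ref{lem: count} and the Borel--Cantelli lemma, eventually $\#\mathcal N_h\le h^{-H-2\delta}$. By \eqref{eq: increments} and \eqref{eq: Levy}, for large $n$ each zero of $X$ in $[0,T]$ lies in $[s,s+h]$ for some $s\in\mathcal N_h$. So $R^H$ grows on at most $3h^{-H-2\delta}$ intervals of the partition. By the Cauchy--Schwarz inequality, the sum is at least $\frac13R^H(T)^2h^{H+2\delta}$, and $R^H(T)>0$ by Theorem \ref{th: reflection}.
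\end{proof}

\section{Rate of convergence of the pre-limit processes}\label{sec: rate}

\begin{notation}
For $\varepsilon\in(0,1)$ and $b>0$, put
\[
r_\varepsilon:=\varepsilon^{\frac H{1-H}}\left(\frac{\log(1/\varepsilon)}{1-H}\right)^{\frac1{2-2H}},\qquad h_\varepsilon:=\varepsilon r_\varepsilon,
\]
\[
J(b):=\max_{x\ge0}\,(bx^H-ax)=(1-H)\left(\frac Ha\right)^{\frac H{1-H}}b^{\frac1{1-H}}.
\]
\end{notation}

As $\varepsilon\downarrow0$, we have $\varepsilon=o(r_\varepsilon)$ and, for each fixed $x>0$,
\begin{equation}\label{eq: scales}
\psi(xh_\varepsilon)\sim x^Hr_\varepsilon.
\end{equation}

\subsection{Lower bound for approximations with bounded drift}

The drift in \eqref{eq: pre-limit} is at most $a/\varepsilon$. This alone limits the accuracy.

\begin{proposition}\label{prop: any}
Almost surely on $\{\tau<T\}$, the following holds for every family of functions $Y_\varepsilon$ on $[0,T]$ such that $Y_\varepsilon-\sigma B^H$ is Lipschitz with constant $a/\varepsilon$:
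\[
\liminf_{\varepsilon\downarrow0}\frac1{r_\varepsilon}\max_{[0,T]}|X^H-Y_\varepsilon|\ge\frac12J(\sigma c_H).
\]
If in addition $Y_\varepsilon\le X^H$, the factor $\frac12$ can be omitted.
\end{proposition}

\begin{proof}
The function $D:=X-Y_\varepsilon$ differs from $A$ by a function with Lipschitz constant $a/\varepsilon$. By Theorem \ref{th: modulus} and \eqref{eq: scales}, for each $x>0$,
\[
\max_{[0,T]}D-\min_{[0,T]}D\ge\omega_T(A,xh_\varepsilon)-\frac{axh_\varepsilon}\varepsilon=\big(\sigma c_Hx^H-ax+o(1)\big)r_\varepsilon.
\]
The left-hand side is at most $2\max|D|$, and at most $\max D$ if $D\ge0$. It remains to optimize over $x$.
\end{proof}

\subsection{An averaging lemma}

In Section \ref{sec: modulus} we averaged over the whole past, where $X$ is nonnegative. For $X_\varepsilon$ we must avoid the times at which it is negative. This increases the prediction error, but at those same times the drift takes its largest value $a/\varepsilon$. The next lemma compares the two effects for an arbitrary set of times. We write $|\cdot|$ for Lebesgue measure.

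\begin{lemma}\label{lem: averaging}
Let $\ell>0$, and let $F\subset\mathbb R$ be closed with $[\ell,\infty)\subset F\subset(0,\infty)$. There is a probability measure $\mu$ on $F$ such that, with
\[
m:=\int\big|[0,u]\setminus F\big|\,\mu(du),\qquad U(x):=k(x)-\int k(x-u)\,\mu(du),
\]
the following statements hold:
\begin{itemize}
\item[1)] $\int_0^\infty U(x)^2dx\le m^{2H}/(2H)$;
\item[2)] $\mu([\ell,\infty))\le(m/\ell)^H$;
\item[3)] for every Borel function $f$ that is nonnegative or $\pi_\ell$-integrable,
\[
\int f\,d\pi_\ell=\int_{[0,\ell)}\Big(\int f\,d\pi_{\ell-u}\Big)\mu(du)+\int_{[\ell,\infty)}f(u-\ell)\,\mu(du).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $S$ be a $\beta$-stable subordinator started at zero. We use two classical facts \cite[Chapter III]{Bertoin}. With a suitable normalization, its potential measure is $k(x)\,dx$, that is, $\mathbb E\int_0^\infty f(S_t)\,dt=\int fk\,dx$ for $f\ge0$. Also, its overshoot at the first entrance into $[x,\infty)$ has the law $\pi_x$.

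Let $\zeta$ be the first entrance time of $S$ into $F$, and let $\mu$ be the law of $S_\zeta$. Since $F$ is closed and $S$ is right-continuous, $\mu(F)=1$. The time $\zeta$ is no later than the first entrance into $[\ell,\infty)$, so 3) follows from the strong Markov property at $\zeta$. The same property gives
\[
\mathbb E\int_0^\zeta f(S_t)\,dt=\int_0^\infty f(x)U(x)\,dx
\]
for bounded Borel $f$ with compact support. Hence $U\ge0$ a.e., and $U=0$ a.e.\ on $F$. Since $k(x-u)\ge k(x)$ for $0\le u<x$, we also have $U(x)\le k(x)\mu([x,\infty))$. Thus, for almost all $x>0$,
\[
0\le U(x)\le k(x)\varphi(x),\qquad\varphi(x):=\mu([x,\infty))\,\mathbf 1_{\{x\notin F\}}.
\]
Here $0\le\varphi\le1$, and $\int_0^\infty\varphi=m$ by Fubini's theorem. Therefore $\int_0^\infty g\varphi\le\int_0^mg$ for every nonnegative decreasing $g$. Taking $g=k^2$ proves 1). Taking $g=k$ gives
\[
m^\beta\ge\beta\int_0^\ell U(x)\,dx=\int\Big(\ell^\beta-\big((\ell-u)^+\big)^\beta\Big)\mu(du)\ge\ell^\beta\mu([\ell,\infty)).
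\]
Since $m\le\ell$ and $\beta>H$, this proves 2).
\end{proof}

The lemma is deterministic, so we may apply it to a set $F$ that depends on the whole path of $B$.

\subsection{Exact rate}

We can now prove our second main result.

\begin{theorem}\label{th: rate}
Let $H<1/2$.
\begin{itemize}
\item[1)] Almost surely on $\{\tau<T\}$,
\[
\lim_{\varepsilon\downarrow0}\frac1{r_\varepsilon}\max_{[0,T]}|X^H-X^H_\varepsilon|=\lim_{\varepsilon\downarrow0}\frac1{r_\varepsilon}\max_{[0,T]}\,(X^H_\varepsilon)^-=J(\sigma c_H).
\]
\item[2)] Almost surely on $\{\tau>T\}$,
\[
\lim_{\varepsilon\downarrow0}\frac1\varepsilon\max_{[0,T]}|X^H-X^H_\varepsilon|=1-\exp\left(-\int_0^T\frac{a\,dt}{X^H(t)^2}\right).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Put $D:=X-X_\varepsilon\ge0$ and $d_\varepsilon:=\max_{[0,T]}X_\varepsilon^-$, and denote the integral in \eqref{eq: pre-limit} by $A_\varepsilon(t)$. On any interval where $X>0$,
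\begin{equation}\label{eq: D}
D'=\frac aX-\frac a{X_\varepsilon^++\varepsilon}.
\end{equation}

On $\{\tau>T\}$, the uniform convergence \cite[Corollary 2.2]{MYT23} shows that $X_\varepsilon>0$ on $[0,T]$ for small $\varepsilon$. Then \eqref{eq: D} reads $D'=a(\varepsilon-D)/(X(X_\varepsilon+\varepsilon))$, whence
\[
D(t)=\varepsilon-\varepsilon\exp\left(-\int_0^t\frac{a\,ds}{X(s)(X_\varepsilon(s)+\varepsilon)}\right).
\]
This proves 2). We prove 1) in three steps.

\textbf{Step 1: reduction to the negative part.} We claim that
\begin{equation}\label{eq: D and d}
d_\varepsilon\le\max_{[0,T]}D\le d_\varepsilon+\varepsilon.
\end{equation}
The first inequality holds because $X\ge0$. At points of $[0,T]$ where $D>d_\varepsilon+\varepsilon$, we have $X>X_\varepsilon^++\varepsilon$, so $D'<0$ by \eqref{eq: D}. As $D$ is continuous and $D(0)=0$, there are no such points.

By \eqref{eq: D and d} and Proposition \ref{prop: any}, it remains to show that
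\begin{equation}\label{eq: goal}
\limsup_{\varepsilon\downarrow0}d_\varepsilon/r_\varepsilon\le J(\sigma c_H)\quad\text{a.s.}
\end{equation}
We may assume that $d_\varepsilon>0$. Choose $t=t_\varepsilon\in[0,T]$ with $X_\varepsilon(t)=-d_\varepsilon$. Since $X_\varepsilon\ge x_0+\sigma B$, the times $t_\varepsilon$ are bounded away from zero.

\textbf{Step 2: a rough bound.} This is the argument of \cite{MYT19,ST}, with \eqref{eq: Levy} in place of H\"older continuity. Let $M_0:=(2\sigma/a)^{1/(1-H)}$ and $C_0:=aM_0$. By \eqref{eq: Levy} and \eqref{eq: scales}, $\sigma\omega_T(B,M_0h_\varepsilon)\le C_0r_\varepsilon$ for small $\varepsilon$. Let $t-u$ be the last zero of $X_\varepsilon$ before $t$. The subadditivity of $\omega_T(B,\cdot)$ gives
\begin{equation}\label{eq: rough}
d_\varepsilon\le\sigma\omega_T(B,u)-\frac{au}\varepsilon\le\Big(1+\frac u{M_0h_\varepsilon}\Big)C_0r_\varepsilon-\frac{au}\varepsilon=C_0r_\varepsilon.
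\end{equation}

\textbf{Step 3: the sharp bound.} Fix $M\ge1$ and $\eta\in(0,1)$, put $h:=Mh_\varepsilon$ and let $\varepsilon$ be small, so that in particular $t>h$. By \eqref{eq: D and d}, $X(t)\le\varepsilon$. Hence, by \eqref{eq: increments} and \eqref{eq: Levy},
\[
X(t-h)\le\varepsilon+\sigma\omega_T(B,h)\le3\sigma\psi(h).
\]
Apply Lemma \ref{lem: functional} at time $t-h$ to obtain $s$ and $w$, and put $\ell:=t-s\in[h,2h]$. Let $\mu$, $m$ and $U$ be given by Lemma \ref{lem: averaging} for
\[
F:=\{u\in[0,\ell]:~X_\varepsilon(t-u)\ge0\}\cup[\ell,\infty).
\]
At negative times, set $A_\varepsilon:=0$ and $X_\varepsilon:=x_0+\sigma B$. Averaging the increments of \eqref{eq: pre-limit} over $\mu$, we obtain
\begin{equation}\label{eq: three}
-d_\varepsilon=X_\varepsilon(t)=I_1+I_2+\sigma I_3,
\end{equation}
where
\begin{gather*}
I_1:=\int X_\varepsilon(t-u)\,\mu(du),\qquad I_2:=\int\big(A_\varepsilon(t)-A_\varepsilon(t-u)\big)\mu(du),\\
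I_3:=B(t)-\int B(t-u)\,\mu(du).
\end{gather*}

The integrand of $I_1$ is nonnegative on $F\cap[0,\ell)$. It is at least $-d_\varepsilon$ on $[\ell,t]$ and at least $-\sigma|B(t-u)|$ on $(t,\infty)$. We use item 2) of Lemma \ref{lem: averaging}, item 3) with $f(v)=|B(s-v)|\mathbf 1_{\{v>s\}}$, and \eqref{eq: rough} to get
\begin{equation}\label{eq: I1}
I_1\ge-C_0r_\varepsilon(m/h)^H-\sigma\gamma(2h).
\end{equation}

The drift of $X_\varepsilon$ equals $a/\varepsilon$ at every time $t-u$ with $u\in[0,\infty)\setminus F$. Hence
\begin{equation}\label{eq: I2}
I_2\ge am/\varepsilon.
\end{equation}

In $I_3$, insert \eqref{eq: prediction} for $B(t)$ and for $B(t-u)$ with $u<\ell$. By item 3) of Lemma \ref{lem: averaging} with $f(v)=B(s-v)$, everything except the innovations cancels:
\[
I_3=Z_s(\ell)-\int_{[0,\ell)}Z_s(\ell-u)\,\mu(du).
\]
Replacing $Z_s$ by $c_Hk*w$ changes this expression by at most $2\eta\psi(h)$ and turns it into $c_H\int_0^\ell U(\ell-v)w(v)\,dv$. By the Cauchy--Schwarz inequality and item 1) of Lemma \ref{lem: averaging},
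\begin{equation}\label{eq: I3}
I_3\ge-c_Hm^H\sqrt{\log(1/h)}-2\eta\psi(h).
\end{equation}

Put $x:=m/h_\varepsilon$. Combining \eqref{eq: three}--\eqref{eq: I3} with \eqref{eq: gamma} and \eqref{eq: scales}, we find
\[
\frac{d_\varepsilon}{r_\varepsilon}\le\big(\sigma c_H+C_0M^{-H}+o(1)\big)x^H-ax+2\sigma\eta M^H+o(1),
\]
where the $o(1)$ terms do not depend on $x$. Therefore, with probability 1,
\[
\limsup_{\varepsilon\downarrow0}\frac{d_\varepsilon}{r_\varepsilon}\le J\big(\sigma c_H+C_0M^{-H}\big)+2\sigma\eta M^H.
\]
Letting first $\eta\downarrow0$ and then $M\to\infty$ along sequences gives \eqref{eq: goal}.
\end{proof}

\begin{remark}
Both bounds in Proposition \ref{prop: any} are attained. The one-sided bound is attained by $X^H_\varepsilon$, and the unrestricted one by $X^H_\varepsilon+\frac12J(\sigma c_H)r_\varepsilon$.
\end{remark}

\begin{remark}
The drift estimator in \cite{MYT23} is tested with $H=0.3$, $\sigma=1$, $a=2$ and $\varepsilon=10^{-4}$. For these values, $c_H\approx0.73$ and $J(\sigma c_H)r_\varepsilon\approx0.024$. Thus, on paths that reach zero, the leading term of the error is about 240 times larger than $\varepsilon$. Theorem \ref{th: rate} is asymptotic and does not bound the remainder at a given $\varepsilon$.
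\end{remark}

\appendix

\section{Nontriviality of the reflection term}\label{app}

Here we prove Theorem \ref{th: reflection}. We use Peyre's two-way crossing theorem \cite{Peyre}: if $\rho$ is a bounded stopping time for the natural filtration of a fractional Brownian motion $B$, then almost surely $B(\rho+h)<B(\rho)$ for some arbitrarily small $h>0$.

We also need two elementary formulas. First, the density of $\pi_u$ has logarithmic derivative in $u$ bounded in absolute value by $1/u$. Hence
\begin{equation}\label{eq: P prime}
|P_s'(u)|\le\frac1u\int|B(s-uv)-B(s)|\,\pi_1(dv),\qquad u>0.
\end{equation}
Second, a Lipschitz function $f$ on $[t_0,t_1]\subset[0,\infty)$ satisfies
\begin{equation}\label{eq: CM}
\begin{gathered}
f(t)-f(t_0)=c_H\int_{t_0}^tk(t-v)w(v)\,dv,\\
w(v):=\frac{\sin(\pi\beta)}{\pi c_H}\int_{t_0}^v(v-y)^{-\beta}f'(y)\,dy.
\end{gathered}
\end{equation}
So adding $f-f(t_0)$ to $B$ or to $Z_0$ on $[t_0,t_1]$ amounts to adding the bounded drift $w$ to $W$.

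Put $\Delta_{t,r}(f):=\max_{t-r\le v\le t}(f(t)-f(v))$. By \eqref{eq: increments}, $X(t)\ge\sigma\Delta_{t,r}(B)$ for $0<r\le t$.

\begin{lemma}\label{lem: negative}
Let $G$ be either $B$ or $Z_0$. There is $C=C(H)$ such that
\[
\mathbb E\big[\Delta_{t,r}(G+p)^{-1}\big]\le Cr^{-H}
\]
whenever $0<r\le t/2$ and $p$ is a deterministic function with Lipschitz constant at most $r^{H-1}$ on $[t-r,t]$.
\end{lemma}

\begin{proof}
By self-similarity, we may take $r=1$ and $t\ge2$. Write $\Delta:=\Delta_{t,1}$ and fix $q\in(1,(1-H)/H)$, which is possible since $H<1/2$. Let $\widetilde p$ be another Lipschitz function on $[t-1,t]$. By \eqref{eq: CM} for $f=p-\widetilde p$, the Cameron--Martin theorem and H\"older's inequality,
\begin{equation}\label{eq: Holder}
\big(\mathbb E[\Delta(G+p)^{-1}]\big)^q\le C\,\mathbb E\big[\Delta(G+\widetilde p)^{-q}\big],
\end{equation}
where $C$ depends only on $H$, $q$ and a bound for the Lipschitz constant of $\widetilde p$. Note that $\Delta(B)$ has the law of $\max_{[0,1]}B$. For $G=B$, take $\widetilde p=0$ and use \eqref{eq: Molchan}.

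Let $G=Z_0$. By \eqref{eq: P prime} and \eqref{eq: LIL}, there is $C_1=C_1(H)$ such that $\sup_{u\ge1}|P_0'(u)|\le C_1$ with probability at least $1/2$. The process $P_0$ is independent of $Z_0$, and $Z_0+P_0=B$. Apply \eqref{eq: Holder} with $\widetilde p=P_0$ and integrate over this event. The left-hand side of \eqref{eq: Holder} is then at most $2C\,\mathbb E[\Delta(B)^{-q}]$, which is finite and independent of $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th: reflection}]
\textbf{Step 1: proof of 1).} We have $X(T)\ge\sigma\Delta_{T,T}(B)>0$ a.s., so $\mathbb P(\tau=T)=0$. Also, $\mathbb P(\tau>T)\ge\mathbb P(\sigma\max_{[0,T]}|B|<x_0)>0$.

For $\theta>0$, let $X^\theta$ and $K^\theta$ be the processes constructed from the noise $B(t)-\theta t$. By \eqref{eq: CM}, the law of this noise on $[0,T]$ is equivalent to that of $B$. Lemma \ref{lem: negative} with $r=\min\{t/2,\theta^{-1/(1-H)}\}$ gives
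\[
\mathbb E\int_0^T\frac{dt}{X^\theta(t)}\le C\big(1+\theta^{\frac H{1-H}}\big)=o(\theta),\qquad\theta\to\infty.
\]
Since $X^\theta(T)\ge0$,
\[
K^\theta(T)\ge\sigma\theta T-x_0-\sigma B(T)-a\int_0^T\frac{dt}{X^\theta(t)}.
\]
Thus $\mathbb P(K^\theta(T)>0)>0$ for large $\theta$. By equivalence, $\mathbb P(K(T)>0)>0$, and $K(T)>0$ implies $\tau<T$.

\textbf{Step 2: the integral after $\tau$ is small.} Put $\rho:=\min\{\tau,T\}$. The function $P_\rho$ is $\mathcal F_\rho$-measurable. Approximating $\rho$ from above by discrete stopping times shows that $Z_\rho$ is independent of $\mathcal F_\rho$ and has the law of $Z_0$.

Choose $\lambda\in(0,H)$ so close to $H$ that $\alpha:=(1-\lambda)/(1-H)>1$ satisfies $\alpha H<1/2$. By H\"older continuity and \eqref{eq: LIL}, $|B(\rho-v)-B(\rho)|$ is bounded by a random multiple of $v^\lambda+v^{1/2}$ for all $v>0$. So \eqref{eq: P prime} shows that $\sup_{0<u\le1}u^{1-\lambda}|P_\rho'(u)|<\infty$.

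Hence there is an $\mathcal F_\rho$-measurable $c\in(0,1/2]$ such that, for all $u\in(0,1]$ and $r=cu^\alpha$, the Lipschitz constant of $P_\rho$ on $[u-r,u]$ is at most $r^{H-1}$. Since $X(\rho+u)\ge\sigma\Delta_{u,r}(Z_\rho+P_\rho)$, Lemma \ref{lem: negative} yields
\[
\mathbb E\big[X(\rho+u)^{-1}\,\big|\,\mathcal F_\rho\big]\le Cc^{-H}u^{-\alpha H}.
\]
It follows that $\Lambda:=\int_0^1u^{-1/2}X(\rho+u)^{-1}du$ is finite a.s., and
\begin{equation}\label{eq: small integral}
\int_\rho^{\rho+h}\frac{dt}{X(t)}\le\Lambda\sqrt h,\qquad0<h\le1.
\end{equation}

\textbf{Step 3: the noise after $\tau$ is larger.} Fix $N\in\mathbb N$. For a suitable constant multiple $w$ of $v^{-H}\mathbf 1_{(0,1)}(v)$, we have $c_H(k*w)(h)=N\sqrt h$ on $[0,1]$. Since $w\in L^2$, Girsanov's theorem shows that $W(t)+\int_{-\infty}^tw(v-\rho)\,dv$ is a Brownian motion under an equivalent measure. The associated fractional Brownian motion $\widetilde B$ coincides with $B$ up to time $\rho$, and
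\[
\widetilde B(\rho+h)=B(\rho+h)+N\sqrt h,\qquad0\le h\le1.
\]
The rough Bessel process driven by $\widetilde B$ agrees with $X$ on $[0,\rho]$. So $\rho$ is the minimum of its first zero and $T$, and is a stopping time for $\widetilde B$. By Peyre's theorem, almost surely $B(\rho+h)-B(\rho)<-N\sqrt h$ for some arbitrarily small $h>0$. This holds simultaneously for all $N$.

On $\{\tau<T\}$ we have $\rho=\tau$ and $X(\tau)=0$. Take $N>a\Lambda/\sigma$. For the values of $h$ just found, (P1), (P2) and \eqref{eq: small integral} give
\[
K(\tau+h)-K(\tau)\ge-\sigma\big(B(\tau+h)-B(\tau)\big)-a\Lambda\sqrt h>0.
\]
Since $K$ is non-decreasing and $T$ is arbitrary, 2) follows.
\end{proof}

\end{document}
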